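# Inverting KernelSHAP: Sharp Sample Thresholds for the Shapley Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

KernelSHAP estimates Shapley values by solving a least squares problem on random coalitions, so it is defined only when that problem has a unique solution. For $d$ players, existing guarantees ensure this after $O(d\log^2 d)$ samples. We determine when it actually happens. The number of samples required is asymptotically Gaussian, with a closed-form center of size $d+(\frac12+o(1))\,d/\ln^2 d$. We also characterize failure at every sample size: up to a relative error that tends to zero, the regression is degenerate only when some group of $k$ players is split by fewer than $k-1$ samples. Finally, we find the decay rate of the failure probability and locate a second transition, beyond which failure is caused by two players who are never separated.

## 1 INTRODUCTION

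The Shapley value [1] is a standard tool for attributing a model's behavior to its features or training data. Exact calculation is usually too expensive, and KernelSHAP [2] replaces it with a linear regression on sampled coalitions. Covert and Lee [3] equipped this estimator with paired sampling, uncertainty estimates and a stopping rule.

All of these tools invert a random $d\times d$ matrix $\hat A_n$. The uncertainty estimates invert it many times, on small batches whose size is left to the user. Later work establishes asymptotic normality [4, 5] and finite-sample accuracy [6, 7, 8], but it handles singular designs by assuming full rank [5], adding a ridge penalty [8], or taking enough samples for the matrix to concentrate. For KernelSHAP, concentration gives failure probability $\delta$ after $O(d\log d\,\log(d/\delta))$ samples [7]. Much smaller budgets are in use: the SHAP library's default of $2d+2048$ evaluations [9] amounts to $d+1024$ complementary pairs.

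Here, we ask how many samples KernelSHAP needs before it has a solution to report, and why it fails when it has none. Our contributions are:

1. A counting criterion that gives the failure probability up to a factor $1+o(1)$, uniformly over all sample sizes
2. A closed-form threshold for the number of samples, with a central limit theorem
3. The decay rate of the failure probability above the threshold, and its exact asymptotics beyond a second transition
4. A comparison of sampling schemes, showing that discarding repeated coalitions reduces the overhead but does not remove it, while leverage score sampling has none

## 2 THE SHAPLEY REGRESSION

We first recall the estimator and define the quantity that we study.

### 2.1 Sampled Objective

Let $v$ be a game on the players $D=\{1,\dots,d\}$, and identify each coalition $S$ with its binary vector $z$. Write $H_m=\sum_{k=1}^m 1/k$ and $H=H_{d-1}$, so that $H\sim\ln d$. The Shapley kernel distribution $p$ draws a size $k\in\{1,\dots,d-1\}$ with probability $\frac1{2H}(\frac1k+\frac1{d-k})$, and then a uniform coalition of that size. Given independent samples $z_1,\dots,z_n\sim p$, KernelSHAP solves

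$$\min_{\beta}\ \sum_{i=1}^n\big(v(\mathbf 0)+z_i^T\beta-v(z_i)\big)^2\quad\text{s.t.}\quad \mathbf 1^T\beta=v(\mathbf 1)-v(\mathbf 0).\tag{1}$$

With an expectation in place of the sum, the solution is the vector of Shapley values [2, 10]. Paired sampling adds the complement $\mathbf 1-z_i$ of each sample, in which case $n$ counts pairs.

### 2.2 Uniqueness

A *null vector* is a nonzero $x$ with $\mathbf 1^Tx=0$ and $z_i^Tx=0$ for all $i\le n$. Eq. 1 has a unique solution exactly when there is no null vector. A coefficient $\beta_j$ is *determined* when all solutions agree on it, that is, when every null vector has $x_j=0$. Our object of study is

$$N=\min\{n:\ z_1,\dots,z_n\text{ have no null vector}\}.$$

It depends neither on the game nor on whether samples are paired. Under paired sampling, $N$ is also the first $n$ at which the empirical second moment matrix $\hat A_n$ is invertible. Since $N\ge d-1$, we call $s=n-d+1$ the *surplus*. All limits below are taken as $d\to\infty$.

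## 3 INVERTIBILITY PROPERTIES

We now describe why the regression fails, when it stops failing, and how rare later failures are.

### 3.1 A Counting Criterion

A coalition *splits* a group $U\subseteq D$ if it contains some but not all of its members. Let $B_n$ be the event that some group $U$ is split by fewer than $|U|-1$ of the first $n$ samples. A zero-sum vector supported on $U$ is orthogonal to every sample that does not split $U$, so $B_n$ forces a null vector. Asymptotically, there is no other cause of failure (see proof in Appendix C).

**Theorem 1.** *There is an absolute constant $C$ such that, for all sufficiently large $d$ and all $n$,*

$$\mathbb P(B_n)\le\mathbb P(N>n)\le\Big(1+\frac{C}{\ln\ln d}\Big)\mathbb P(B_n).$$

The error in Theorem 1 is relative, so the criterion remains accurate when failure is extremely unlikely. The responsible group depends on $n$. Near the threshold it contains almost every player, while far above the threshold it is a pair.

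### 3.2 The Threshold

The Shapley kernel draws single players often enough to repeat them, and it also draws small coalitions made up of players whose coefficients are already determined. Accounting for these wasted samples gives the following result (see proof in Appendix D).

**Theorem 2.** *Let $u\in(0,1)$ solve $u+1/u=H-1$, and define*

$$n^*=d\,(1+u+u^2)\,e^{-u},\qquad \sigma=\frac{\sqrt{d/2}}{H}.$$

*Then $(N-n^*)/\sigma$ converges in distribution to $\mathcal N(0,1)$. Moreover, with probability tending to one, at most $Cd/H$ coefficients are determined at any $n<N$.*

Expanding the formula gives $n^*=d+(\frac12+o(1))\,d/\ln^2d$. For $d=10^2,10^4,10^6$, the excess $n^*-d$ evaluates to about $2$, $57$ and $2550$. The second statement shows that the transition is abrupt: a single sample takes the fraction of determined coefficients from $O(1/\ln d)$ to one.

Theorem 2 also gives the cost of exact recovery. Paired KernelSHAP returns the exact Shapley values of any game with interactions of order at most two as soon as its solution is unique [5]. Every method that is exact on this class needs $2d$ evaluations [11, Theorem 1]. KernelSHAP uses at most $2N+2$, so it attains this bound up to a factor $1+O(1/\ln^2d)$ with high probability.

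### 3.3 Failure Probability

Two players are *twins* if no sample separates them. One sample separates a given pair with probability $1/H$, so the expected number of twin pairs is

$$\Gamma_n=\binom d2\Big(1-\frac1H\Big)^n.$$

Twins compete with wasted samples as a cause of failure (see proof in Appendix C).

**Theorem 3.** *Let $s=n-d+1$.*

*(a) If $sH^2/d\to\infty$, then*

$$-\ln\mathbb P(N>n)\sim\min\Big\{s\ln\frac{sH^2}{d},\ \frac nH\Big\}.$$

*(b) For each $\varepsilon>0$ there is $c>0$ such that, uniformly over $s\ge(1+\varepsilon)\,d/(H\ln H)$,*

$$\mathbb P(N>n)=\big(1+O(e^{-cd/H})\big)\,\Gamma_n.$$

The range in part (b) is sharp. At $s=\lfloor(1-\varepsilon)d/(H\ln H)\rfloor$ with $0<\varepsilon<1$, part (a) shows that failure is more likely than twins by a factor $e^{(\varepsilon+o(1))d/H}$.

For large $d$, it follows that failure probability $\delta$ is reached with

$$n\ge\max\Big\{d+\frac{2d}{H\ln H},\ H\ln\frac{d^2}{\delta}\Big\}$$

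samples, in place of $O(d\log d\,\log(d/\delta))$. In particular, $L$ paired batches of size $(1+o(1))d$ in the stopping rule of [3] can all be inverted with probability at least $1-Le^{-(1+o(1))d/\ln d}$.

## 4 OTHER SAMPLING SCHEMES

We next consider three common variations (see proofs in Appendix E).

**Proposition 4.**

*(a) Let $N'$ be the first $n$ at which the unpaired matrix $\frac1n\sum_i z_iz_i^T$ is invertible. Then $N'\ge N$ and $\mathbb P(N\le n<N')\le2^{-s}$, and $N'=N$ with probability tending to one.*

*(b) If repeated pairs $\{z,\mathbf 1-z\}$ are discarded, the number of pairs retained when the solution becomes unique is $d+(\frac12+o_P(1))\,d/\ln^3d$.*

*(c) If coalition sizes are instead uniform on $\{1,\dots,d-1\}$, then $\mathbb P(N=d-1)\to1$.*

Part (a) transfers the threshold to the original unpaired formula. Part (b) shows that, even without repeats, a budget of $2d$ plus a constant is insufficient for large $d$. The overhead grows slowly, however: the formula in Appendix E reaches 1024 pairs only near $d=10^7$. (We do not model the library's additional heuristics.) Part (c) concerns the size distribution of Leverage SHAP [6], and it shows that the overhead comes from sampling in proportion to the Shapley kernel.

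## 5 DISCUSSION

We found the threshold at which KernelSHAP becomes defined, the fluctuations around it, and the causes of failure above it.

These results parallel work on discrete random matrices. For many models with independent entries, singularity is asymptotically caused by zero or repeated rows and columns [12, 13]. Rank thresholds are known for sparse matrices with light-tailed row weights [14, 15], and the rank of a sparse random graph has a combinatorial description and Gaussian fluctuations [16]. None of these models covers the Shapley kernel, whose row weights are spread over every scale from $1$ to $d$.

Our proofs borrow several ideas. Peeling comes from LT codes [17] and Poisson random hypergraphs [18], and we analyze it with independent clocks in the manner of Sellke [19]. Counting null vectors modulo a prime follows Huang [20]. The size distribution of $p$ is the critical case of Aldous's beta-splitting rule [21], and Eq. 2 below is its known consistency property. To obtain relative error bounds, we let the prime grow like $\ln d$ and combine the count with a switching argument.

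Our results concern uniqueness, and they are asymptotic in $d$. A design that has just become invertible may be poorly conditioned, so accuracy on general games can require many more samples. We leave its smallest singular value to future work.

---

## A PEELING AND SPARSE NULL VECTORS

Throughout the appendices, $d$ is sufficiently large and $C,c$ denote positive constants, which are absolute unless stated otherwise.

### A.1 Reductions

Complementing a sample changes neither the null vectors nor the groups it splits. We may therefore replace $p$ by the distribution $\tilde p$ that draws a size $k\in\{1,\dots,d-1\}$ with probability $1/(kH)$ and then a uniform coalition of that size. Equivalently,

$$\tilde p(S)=\frac1H\int_0^1t^{|S|-1}(1-t)^{d-|S|}\,dt .$$

Let $|U|=m\ge2$, and let $R$ be a nonempty proper subset of $U$ of size $k$. Summing over $S\setminus U$ gives

$$\tilde p(S\cap U=R)=\frac{\kappa(R)}H,\qquad \kappa(R)=\int_0^1t^{k-1}(1-t)^{m-k}\,dt=\frac1{k\binom mk}.\tag{2}$$

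Similarly, $\tilde p(S\supseteq U)=(1/m-1/d)/H$, since $S=D$ is excluded.

Write $x(S)=\sum_{i\in S}x_i$. If $N>n$, there is an integer null vector with coprime entries, and its reduction modulo any prime $q$ is a null vector over $\mathbb F_q$. We call a vector over $\mathbb F_q$ *dense* if it has more than $d/H^2$ nonzero entries, and *sparse* otherwise. A null vector has at least two nonzero entries. It has exactly two only if those players are twins, which implies $B_n$.

### A.2 Sparse Null Vectors

**Lemma 1.** *Let $q\le H$ be prime and let $n\ge d-2$.*

*(a) A nonzero $x$ over $\mathbb R$ or $\mathbb F_q$ with $x(D)=0$ has $\tilde p(x(S)\ne0)=1/H$ if its support has size two, and $\tilde p(x(S)\ne0)\ge4/(3H)$ otherwise.*

*(b) The probability that twins exist lies between $(1-e^{-d/(4H)})\Gamma_n$ and $\Gamma_n$.*

*(c) The probability of a sparse null vector over $\mathbb F_q$ with at least three nonzero entries is at most $e^{-d/(4H)}\Gamma_n$.*

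*Proof.* (a) Apply Eq. 2 to the support of $x$, of size $m$. This gives $H\,\tilde p(x(S)\ne0)=\sum_{k=1}^{m-1}P_k/k$, where $P_k$ is the probability that a uniform $k$-subset of the support has nonzero sum. We always have $P_1=1$, and $P_2=1$ when $m=3$. When $m\ge4$, a pair and a triple containing it cannot both have zero sum, so $P_2+P_3\ge1$.

(b) Two distinct twin pairs give a specific real null vector with three or four nonzero entries. By (a), this has probability at most

$$\Big(1-\frac4{3H}\Big)^n\le e^{-n/(3H)}\Big(1-\frac1H\Big)^n.$$

The claim follows from the Bonferroni inequalities.

(c) There are at most $(eqH^2)^{d/H^2}=e^{o(d/H)}$ sparse vectors. Take a union bound with the same estimate. ∎

### A.3 Peeling

Start with $F=\emptyset$. Whenever a sample has exactly one player outside $F$, add that player to $F$ and *charge* the sample to it. The final set $F$ does not depend on the order of these steps. Every null vector, over any field, vanishes on $F$.

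Let $U=D\setminus F$ and $m=|U|$. Let $W_n$ be the number of samples contained in $F$ minus $|F|$, which is the number of uncharged samples in $F$. Note that $W_n$ is nondecreasing in $n$, because the earlier samples can be peeled first.

The samples not contained in $F$ are called *residual*. Each meets $U$ in at least two players, and their number is

$$r=m-1+s-W_n.\tag{3}$$

**Lemma 2.** *Let $d-1\le n\le2d$.*

*(a) If $m\ge2$ and $W_n>s$, then $B_n$ occurs.*

*(b) Given $F$ and the indices and values of the samples contained in $F$, the residual samples are independent draws from $\tilde p$ conditioned on $|S\cap U|\ge2$.*

*(c) $\mathbb P(m<d/2)\le e^{-d}\,\Gamma_n$.*

*Proof.* (a) Only residual samples can split $U$, and $r<m-1$ by Eq. 3.

(b) Fix samples contained in a set $F$ that peel all of $F$. Peeling ends at $F$, with no other samples inside it, exactly when each remaining sample meets $U$ at least twice. This is a product event.

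(c) If $m<d/2$, the first $\ell=\lfloor d/2\rfloor$ peeled players form a set containing at least $\ell$ samples. A sample lies in a fixed set of size $\ell$ with probability at most $\frac1H\sum_k2^{-k}/k\le1/H$. A union bound over sets and sample indices gives $2^d2^nH^{-\ell}\le e^{-2d}$, while $\Gamma_n\ge e^{-d}$. ∎

## B DENSE NULL VECTORS

Fix a prime $q\le H$ and a group $U$ of size $m\ge d/2$. Let $V=\{x\in\mathbb F_q^U:x(U)=0\}$, and define

$$\rho(x)=\frac1m\sum_{i\in U}\cos\frac{2\pi x_i}q,\qquad y=m(1-\rho),\qquad\psi(\rho)=-\rho-\ln(1-\rho)\ge0 .$$

We use the inequality $1-\cos(2\pi j/q)\ge8j^2/q^2$ for $|j|\le q/2$. It shows that dense vectors satisfy

$$y\ge\frac{8d}{q^2H^2},\qquad\psi(\rho)\le4\ln H.\tag{4}$$

### B.1 An Exponential Moment

For dense $x$, let $\Psi(x)=\frac mH\sum_{a\in\mathbb F_q\setminus\{0\}}\psi(\rho(ax))$.

**Lemma 3.** *There is $c_0\in(0,1/4]$ such that, if $q\le c_0H$ and $x$ is uniform on $V$, then*

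$$\mathbb E\big[\mathbf 1_{\rm dense}\,e^{16\Psi(x)}\big]\le6.$$

*Proof.* Multiplication by $a\ne0$ preserves both the distribution of $x$ and its support. By Jensen's inequality over $a$, it suffices to bound $\mathbb E[\mathbf 1_{\rm dense}\,e^{16(q/H)m\psi}]$. By integration, this is at most 6 if

$$\mathbb P(\text{dense},\ \psi\ge\alpha)\le5e^{-32(q/H)m\alpha}\qquad\text{for all }\alpha>0.\tag{5}$$

Any $m-1$ coordinates of $x$ are independent and uniform. Applying Hoeffding's inequality to two halves of $U$ gives

$$\mathbb P(|\rho|\ge t)\le4e^{-mt^2/8}.\tag{6}$$

Suppose first that $q<\sqrt H$. By Eq. 4, dense vectors have $\psi\le C\rho^2\ln H$. Eq. 6 then gives the tail bound $4e^{-cm\alpha/\ln H}$, which implies Eq. 5.

Now suppose that $q\ge\sqrt H$. By Eq. 4, we may assume $\alpha\le4\ln H$. Put $\delta=(2e)^{-32}$. On $\{\rho\le1-\delta\}$ we have $\psi\le C\rho^2$, so this event contributes at most $4e^{-cm\alpha}$. On its complement, $\psi\ge\alpha$ implies $1-\rho\le\epsilon$, where $\epsilon=\min\{\delta,e^{-\alpha}\}$. Markov's inequality applied to $m-1$ coordinates gives

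$$\mathbb P(1-\rho\le\epsilon)\le e^m\Big(\frac1q\sum_{|j|\le q/2}e^{-8j^2/(q^2\epsilon)}\Big)^{m-1}\le e^m\Big(\frac1q+\sqrt\epsilon\Big)^{m-1}.$$

Since $1/q\le H^{-1/2}\le\epsilon^{1/8}$, this is at most $(2e)^m\epsilon^{m/16}\le\epsilon^{m/32}\le e^{-m\alpha/32}$. Eq. 5 follows when $c_0$ is small enough. ∎

### B.2 Counting Null Vectors

**Lemma 4.** *Let $q\le c_0H$ be prime.*

*(a) Draw $r\le2d$ independent samples from $\tilde p$ conditioned on $|S\cap U|\ge2$. The probability that they have a dense null vector supported on $U$ is at most $Cq^{m-2-r}$.*

*(b) For $n\le2d$ samples from $\tilde p$, the expected number of dense null vectors is at most $Cq^{1-s}e^{8qd/H^2}$.*

*(c) For $n=d-2$, with probability $1-o(1)$, every dense null vector has fewer than $30d/q$ zero entries.*

*Proof.* Let $\mathrm e(j)=e^{2\pi\mathrm ij/q}$. For any sampling distribution,

$$f(x):=\mathbb P(x(S)=0)=\frac1q\Big(1+\sum_{a\ne0}\chi(ax)\Big),\qquad\chi(x)=\mathrm{Re}\,\mathbb E\,\mathrm e(x(S)).\tag{7}$$

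We first bound $\chi$ for dense $x\in V$. Set

$$I(x)=\sum_{\emptyset\ne R\subsetneq U}\kappa(R)\big(1-\mathrm{Re}\,\mathrm e(x(R))\big).$$

Because $x(U\setminus R)=-x(R)$, we may average the weights of $R$ and $U\setminus R$. Eq. 2 then gives

$$I(x)=\frac12\int_0^1\frac{1-\mathrm{Re}\,\Pi_t}{t(1-t)}\,dt,\qquad\Pi_t=\prod_{i\in U}\big(1-t+t\,\mathrm e(x_i)\big).$$

The identity $|1-t+t\,\mathrm e(j)|^2=1-2t(1-t)(1-\mathrm{Re}\,\mathrm e(j))$ shows that $|\Pi_t|\le e^{-t(1-t)y}$. Substituting $b=t/(1-t)$ on $(0,1/2)$, we obtain

$$\begin{aligned}I(x)&\ge\int_0^1\frac{1-e^{-by/(1+b)^2}}b\,db\\&\ge\int_0^1\frac{1-e^{-by}}b\,db-\int_0^\infty2by\,e^{-by/4}\,db\ \ge\ \ln y+\gamma-\frac{32}y,\end{aligned}$$

where $\gamma$ is Euler's constant. Since $H_m\le\ln m+\gamma+1/(2m)$ and $y\le2m$,

$$H_m-I(x)\le\rho+\psi(\rho)+\frac{33}y\le\rho+2\psi(\rho)+\frac{66}m.\tag{8}$$

The last step is immediate for $\rho\le1/2$. For $\rho>1/2$, Eq. 4 gives $33/y\le\psi(1/2)\le\psi(\rho)$.

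(a) The conditioning event has probability $h/H$, where $h=H_m-1-1/d\ge H/2$. Singletons contribute exactly $1-\rho$ to $I$, so

$$\chi(x)=1-\frac{I(x)-(1-\rho)}h\le\frac{2\psi(\rho)+66/m}h .$$

Using $r\le4m$ in Eq. 7, we find $f(x)^r\le Cq^{-r}e^{16\Psi(x)}$. By Lemma 3, the expected number of dense null vectors is at most $Cq^{m-1-r}$. These vectors occur in sets of $q-1$ scalar multiples, so Markov's inequality proves (a).

(b) Take $U=D$, so that $\chi=1-I/H$. If $x$ has $\zeta$ zero entries, then $\sum_{a\ne0}\rho(ax)=q\zeta/d-1$. Eqs. 7 and 8 give

$$f(x)^n\le Cq^{-n}\exp\big(4\Psi(x)+\eta(\zeta-d/q)\big),\qquad\eta=\frac{nq}{dH}\le\frac12.\tag{9}$$

The uniform distribution on $V$ has density at most $q$ relative to the uniform distribution on $\mathbb F_q^D$. Hence, for $t\ge0$,

$$\mathbb E\,e^{t\zeta}\le q\exp\big((e^t-1)\,d/q\big).\tag{10}$$

In particular, $\mathbb E\,e^{2\eta(\zeta-d/q)}\le q\,e^{4\eta^2d/q}\le q\,e^{16qd/H^2}$. Sum Eq. 9 over dense $x\in V$, and apply the Cauchy–Schwarz inequality and Lemma 3.

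(c) Weight each vector by $e^\zeta$ and repeat the last step, using Eq. 10 with $t=4$. The expected total weight of dense null vectors is at most $Cq^{3/2}e^{28d/q}$. Markov's inequality completes the proof. ∎

## C FAILURE PROBABILITY PROOFS

For $1\le j\le s+1$, let $E_j$ be the event that $m\ge d/2$ and $W_n=s+1-j$. On $E_j$ there are $r=m+j-2$ residual samples. Lemmas 2(b) and 4(a) therefore give, for $n\le2d$ and any prime $q\le c_0H$,

$$\mathbb P(E_j\text{ occurs and a dense null vector exists})\le Cq^{-j}\,\mathbb P(E_j).\tag{11}$$

### C.1 A Switching Bound

To turn Eq. 11 into a relative error bound, we compare $E_j$ with $B_n$.

**Lemma 5.** *If $1\le j\le s+1\le d/8$, then $\mathbb P(E_j)\le\xi^j\,\mathbb P(B_n)$, where $\xi=54(s+1)H^2/d$.*

*Proof.* Consider a sequence of samples in $E_j$. A *move* selects a set $J\subseteq U$ of $j$ players and assigns them disjoint unordered pairs of residual indices. It then replaces the two samples assigned to each $i\in J$ by $\{i\}$. The number of moves is

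$$\binom mj\frac{r(r-1)\cdots(r-2j+1)}{2^j}\ge\frac1{j!}\Big(\frac{d^3}{54}\Big)^j,$$

because $m-j$ and $r-2j=m-j-2$ both exceed $d/3$. After the move, at most $m-j-2$ samples split the group $U\setminus J$, which has size $m-j$. The new sequence therefore lies in $B_n$.

In the new sequence, consider the players whose singleton appears exactly twice. They consist of $J$ and at most $W_n=s+1-j$ players of $F$, since each such player of $F$ accounts for an uncharged sample. The move is determined by the new sequence and $J$. Thus at most $\binom{s+1}j\le(s+1)^j/j!$ moves can produce a given sequence.

Finally, fix the move and the new sequence. The original sequences agree with the new one outside $2j$ indices, and $\tilde p(\{i\})=1/(dH)$. Their total probability is therefore at most $(dH)^{2j}$ times that of the new sequence. Summing over sequences and moves gives

$$\mathbb P(E_j)\,\frac{(d^3/54)^j}{j!}\le\mathbb P(B_n)\,\frac{(s+1)^j}{j!}\,(dH)^{2j}.\qquad∎$$

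### C.2 Theorem 3 Proof

(b) Choose a prime $q\in[H/(2\ln H),H/\ln H]$ by Bertrand's postulate. At $s_0=\lceil(1+\varepsilon)d/(H\ln H)\rceil$, Lemma 4(b) bounds the expected number of dense null vectors by $e^{-(1+\varepsilon-o(1))d/H}$, whereas $\Gamma_n=e^{-(1+o(1))d/H}$.

By Lemma 1(a), each further sample multiplies this expectation by at most $1-1/H$, and it multiplies $\Gamma_n$ by exactly that factor. The expectation is therefore at most $e^{-\varepsilon d/(2H)}\Gamma_n$ for all $s\ge s_0$. Parts (b) and (c) of Lemma 1 account for all other null vectors.

(a) Note that $-\ln\Gamma_n\sim n/H$. If $s\ge2d/(H\ln H)$, the minimum in the statement equals $n/H$, and (b) applies.

Otherwise, choose a prime $q\in[sH^2/(2d),sH^2/d]$, which satisfies $q\le c_0H$. Lemmas 1 and 4(b) give

$$\mathbb P(N>n)\le2\Gamma_n+Cq^{1-s}e^{8s}.$$

For the lower bound, the events $B_n$, $\{m<d/2\}$ and $E_1,\dots,E_{s+1}$ cover the sample space by Lemma 2(a). Lemmas 2(c) and 5 give

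$$\frac12\le\mathbb P(B_n)\sum_{j=0}^{s+1}\xi^j\le2\xi^{s+1}\,\mathbb P(B_n).$$

Hence $\mathbb P(N>n)\ge\max\{\Gamma_n/2,\ \xi^{-s-1}/4\}$. Since $\ln q\sim\ln\xi\sim\ln(sH^2/d)\to\infty$, the two bounds have the same logarithmic asymptotics. ∎

### C.3 Theorem 1 Proof

For $s<0$, both probabilities equal one. For $s\ge2d/(H\ln H)$, the result follows from Theorem 3(b) and Lemma 1(b), because twins imply $B_n$.

In the remaining range, choose a prime $q\in[c_0H/2,c_0H]$. If $N>n$ and $B_n$ fails, then one of the following holds:

- $m<d/2$;
- there is a sparse null vector with at least three nonzero entries;
- some $E_j$ occurs and there is a dense null vector.

By Lemmas 1 and 2(c), the first two events have total probability $O(e^{-d/(4H)})\,\mathbb P(B_n)$. By Eq. 11 and Lemma 5, the third has probability at most

$$C\,\mathbb P(B_n)\sum_{j\ge1}(\xi/q)^j.$$

Here $\xi/q=O((s+1)H/d)=O(1/\ln H)$, which proves the theorem. ∎

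## D THRESHOLD PROOF

For $0<\lambda<1/e$, let $T\in(0,1)$ solve $Te^{-T}=\lambda$, and define

$$w(\lambda)=(1+T+T^2)e^{-T}-1.$$

Differentiation gives $w'(\lambda)=T=\lambda+\lambda^2+O(\lambda^3)$.

### D.1 Wasted Samples

**Lemma 6.** *If $n/d\to1$ and $\lambda=n/(dH)$, then $(W_n-d\,w(\lambda))/\sigma$ converges in distribution to $\mathcal N(0,1)$.*

*Proof.* First let the number of samples be Poisson with mean $n$, so that different coalitions have independent Poisson multiplicities. Note that $\sigma\sim\lambda\sqrt{d/2}$.

**Exploration.** We process peeled players one at a time. At stage $k$, exactly $k$ players have been processed, and we reveal the samples that now have exactly one unprocessed player. Each such sample *hits* that player, and a player is peeled at its first hit. Thus $W_n$ counts the hits that are not first hits.

Put $y_k=\lambda d/(d-k)$ and $k_0=\lfloor3\lambda d\rfloor$. At stage 0, each player receives an independent Poisson number of hits with mean $y_0=\lambda$. At a stage $1\le k\le k_0$, a new hit on player $i$ comes from a coalition whose previously unprocessed members were $i$ and the player just processed. These coalitions have not been examined before. By Eq. 2, the new hit counts are independent Poisson variables with mean

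$$\delta_k=\frac{\lambda d}{(d-k+1)(d-k)}=y_k-y_{k-1}=O(\lambda/d).$$

We can therefore generate the hits from independent unit-rate Poisson processes $P_1,\dots,P_d$, observed at the times $y_k$. Define

$$Q_k=\#\{i:P_i(y_k)\ge1\}-k.$$

Peeling ends at the first stage $\tau$ with $Q_\tau=0$. Before then, $Q_k$ counts the players that are peeled but unprocessed. We have $\mathbb EQ_k=g(y_k)$, where

$$g(y)=d\,(\lambda/y-e^{-y}).$$

On $[\lambda,2\lambda]$, the function $g$ is decreasing and vanishes at $T$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the first arrival times, gives

$$\Delta:=\max_{k\le k_0}|Q_k-g(y_k)|=O_P(\sqrt d).$$

Since $y_{k_0}\le2\lambda$, we have $g(y_{k_0})\le dy_{k_0}-k_0\le1-\lambda d$. Hence $\tau\le k_0$ with probability $1-o(1)$.

**Stage 0.** The number of repeated hits is $\sum_i(P_i(\lambda)-1)_+$. This sum has mean $d(\lambda-1+e^{-\lambda})$ and variance $(1+o(1))\sigma^2$. Each summand has third absolute central moment $O(\lambda^2)$, so the sum is asymptotically normal by Lyapunov's theorem.

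**Later stages.** For $1\le k\le\min\{\tau,k_0\}$, the number of repeated hits at stage $k$ has conditional mean $(Q_{k-1}-1)\delta_k+O(d\delta_k^2)$ and conditional variance $O(Q_{k-1}\delta_k+d\delta_k^2)$. Also,

$$\sum_{k\le k_0}\delta_k=O(\lambda^2),\qquad\mathbb E\max_{k\le k_0}(Q_k)_+=O(\lambda d).$$

The conditional variances therefore have expected sum $O(d\lambda^3)=o(\sigma^2)$. By orthogonality of martingale differences, the later stages contribute

$$\sum_{k=1}^{k_0}\mathbf 1\{k-1<\tau\}\,Q_{k-1}\,\delta_k+o_P(\sigma).$$

For every $k\le k_0$, we have $|\mathbf 1\{k<\tau\}Q_k-g(y_k)_+|\le\Delta$. This is immediate for $k<\tau$, and for $k\ge\tau$ it follows from $g(y_k)\le g(y_\tau)\le\Delta$. Since $\Delta\lambda^2=o_P(\sigma)$, the contribution equals

$$\int_\lambda^Tg(y)\,dy+o_P(\sigma)=d\,(\lambda T+e^{-T}-e^{-\lambda})+o_P(\sigma),$$

where we used $\ln(T/\lambda)=T$. Adding the mean from stage 0 gives $d\,w(\lambda)$.

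**Fixed sample size.** By monotonicity, $W_n$ lies between its Poisson versions with means $n\pm\sqrt{dH}$ with probability $1-o(1)$. Because $w'=O(1/H)$, their centers differ by $O(\sqrt d/H^{3/2})=o(\sigma)$. ∎

### D.2 Theorem 2 Proof

Choose a prime $q\in[c_0H/2,c_0H]$. For $d-1\le n\le2d$, Lemmas 1 and 2 and Eq. 11 show that

$$\mathbb P(N>n)=\mathbb P(W_n>s)+O(1/H).$$

Let $\lambda^*=n^*/(dH)$. The equation $H=1/u+1+u$ gives $\lambda^*=ue^{-u}$, and therefore $d\,w(\lambda^*)=n^*-d$.

Fix $t\in\mathbb R$ and take $n=\lfloor n^*+t\sigma\rfloor$. This exceeds $d$ for large $d$, because $n^*-d\sim d/(2H^2)$. Since $w'=O(1/H)$,

$$s-d\,w\big(n/(dH)\big)=t\sigma+o(\sigma).$$

Lemma 6 now shows that $\mathbb P(N>n)$ tends to the standard normal upper tail at $t$.

For the second statement, apply Lemmas 1 and 4(c) with $n=d-2$. With probability $1-o(1)$, every null vector over $\mathbb F_q$ of the first $d-2$ samples has at most $Cd/H$ zero entries. Take an integer null vector with coprime entries for the first $N-1\ge d-2$ samples. Its reduction modulo $q$ is one of these vectors, so it also has at most $Cd/H$ zero entries. It is a null vector at every $n<N$, and no coefficient in its support is determined. ∎

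## E SAMPLING SCHEME PROOFS

We prove the three parts of Proposition 4 in order.

(a) An invertible unpaired matrix has no null vector, so $N'\ge N$. Now sample from $p$ and condition on the unordered pairs $\{z_i,\mathbf 1-z_i\}$. These determine $N$, and the choices within pairs are independent and uniform.

If $N\le n$, select $d-1$ of the first $n$ pairs that form a basis together with $\mathbf 1$, and reveal their choices. The resulting vectors are orthogonal to a unique $x$ with $\mathbf 1^Tx=1$. In each of the other $s$ pairs, at most one member is orthogonal to $x$. Thus $N'>n$ has conditional probability at most $2^{-s}$. Taking $n=N$ proves the last claim, because $N-d\to\infty$ in probability.

(b) Let $n=\lfloor n^*\rfloor$. Each of the $d$ pairs containing a singleton has probability $1/((d-1)H)$, so these pairs produce $d(\lambda^*-1+e^{-\lambda^*})+O(1)$ repeats in expectation. Every other pair has probability $O(1/(d^2H))$, so all other pairs together produce $o(1)$ repeats in expectation.

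Changing one sample changes the number of distinct pairs by at most one, so this number has variance $O(d)$ by the Efron–Stein inequality. Since $N=n^*+O_P(\sqrt d)$, the number of distinct pairs at time $N$ is

$$d+d\big(w(\lambda^*)-\lambda^*+1-e^{-\lambda^*}\big)+O_P(\sqrt d).$$

The expression in parentheses equals $(\lambda^*)^3/2+O((\lambda^*)^4)$, and $\lambda^*\sim1/\ln d$.

(c) Fix a prime $q$, take $n=d-1$, and use the notation of Appendix B with $U=D$. A coalition of size $0<k<d$ now has probability

$$\frac{d+1}{d-1}\int_0^1t^k(1-t)^{d-k}\,dt .$$

For nonzero $x\in V$, conditioning on all but one player in its support gives $\mathbb P(x(S)\ne0)\ge\int_0^1\min\{t,1-t\}\,dt=1/4$. Sparse null vectors therefore occur with probability at most $e^{o(d)}(3/4)^{d-1}=o(1)$.

For dense $x$, the bound $e^{-t(1-t)y}-e^{-ty}\le t^2y\,e^{-ty/2}$ on $[0,1/2]$ gives $\int_0^1|\Pi_t|\,dt\le2/y+32/y^2$. By Eq. 4, uniformly over dense $x$,

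$$(d-1)\chi(x)=(d+1)\int_0^1\mathrm{Re}\,\Pi_t\,dt-2\le\frac{2\rho}{1-\rho}+o(1).$$

By Eq. 7, the expected number of dense null vectors is at most

$$\mathbb E\Big[\mathbf 1_{\rm dense}\exp\Big(\sum_{a\ne0}\frac{2\rho(ax)}{1-\rho(ax)}+o(1)\Big)\Big],$$

where $x$ is uniform on $V$. For fixed $q$, the exponent is at most $O(H^2)$ by Eq. 4. It is $o(1)$ unless some $|\rho(ax)|$ exceeds $d^{-1/4}$, which has probability at most $4qe^{-\sqrt d/8}$ by Eq. 6. The expectation is therefore at most $1+o(1)$.

Accounting for scalar multiples gives $\limsup_{d\to\infty}\mathbb P(N>d-1)\le1/(q-1)$. Since $q$ is arbitrary, this completes the proof. ∎
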